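\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{aysep={}}

\renewcommand{\top}{\mathrm{T}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A Minimum Variance Proof of Identifiability for PO2PLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic two-way orthogonal partial least squares (PO2PLS) divides the variation in two datasets into joint, specific and noise parts. To interpret these parts, the parameters must be identifiable. The obstacle is that joint and specific loadings need not be orthogonal to each other. This note gives a short, self-contained proof of the PO2PLS identifiability theorem, in which each noise variance and each joint variance is read off as the minimum of a sum of squares. The original statement omits a condition, namely that the specific variances are positive and strictly ordered. Examples show that this condition is needed. With it, the full conclusion is proved. Without it, the same proof describes exactly which parameters share a covariance matrix.
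\end{abstract}

\section{Introduction}

When two omics datasets are measured on the same subjects, some of their variation is shared and some belongs to one dataset only. The PO2PLS model of \citet{PO2PLS} represents both kinds by latent variables, and its loadings are used to rank genes and other features. Such a ranking is meaningful only if the distribution of the data determines the loadings. That is the subject of their Theorem 2.1, according to which the loadings are identified up to sign and the other parameters are identified uniquely.

The difficulty lies in separating the joint from the specific variation within one dataset. The two sets of loadings are only required to be linearly independent, so in general they are not eigenvectors of the covariance matrix of that dataset. The approach taken here is to look at the variance of a linear combination of the observed variables. After the noise is removed, this variance is a sum of nonnegative terms, one per component. Linear independence allows all terms but one to be set to zero. Each joint variance is therefore a minimum that can be computed without knowing the specific loadings.

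Several related identifiability results are available. For probabilistic PLS (PPLS), which has no specific parts, \citet{PPLS} work through the blocks of the covariance matrix in a sequence of lemmas, starting from a singular value decomposition of the cross-covariance. Their idea of taking the joint loadings from that block is the first step below. For SIFA, which has specific parts but one common set of joint scores, \citet[Proposition 2.1]{SIFA} obtain identifiability under the same linear independence and dimension conditions as in PO2PLS. For multi-channel factor analysis, \citet[Proposition 1]{MFA} relate two competing factorizations by an orthogonal matrix and give rank conditions that force it to be block diagonal. The present proof needs no such matrix and no block equations. The proofs of \citet{PO2PLS}, \citet{SIFA} and \citet{MFA} are in supplements that I could not consult. The comparison with these works thus rests on their main texts, and individual steps may overlap with theirs.

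The two minima used here are classical. The noise variance is the smallest eigenvalue, as in probabilistic PCA \citep{PPCA}. Minimizing a variance subject to unit response in one direction is the method of \citet{Capon} for estimating the power of a signal; in matrix theory it is the rank-one case of the shorted operator \citep{AT}. Only their use as a proof of the PO2PLS theorem is claimed as a contribution.

This note gives the short proof and makes the hypotheses of the theorem precise. Section \ref{sec:model} contains the model and the theorem. Section \ref{sec:examples} examines the assumptions, and Section \ref{sec:disc} is a discussion. The complete proofs are in the Appendix and rely on none of the cited results.

\section{PO2PLS: model and identifiability}
\label{sec:model}

\subsection{The model}

In the notation of \citet{PO2PLS}, the observed row vectors $x$ and $y$, of lengths $p$ and $q$, satisfy
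\begin{equation}
x = tW^\top + t_\perp W_\perp^\top + e, \qquad
y = uC^\top + u_\perp C_\perp^\top + f, \qquad
u = tB + h.
\label{eq:model}
\end{equation}
The joint loading matrices $W$ and $C$ have $r\ge 1$ columns. The specific loading matrices $W_\perp$ and $C_\perp$ have $r_x\ge 0$ and $r_y\ge 0$ columns, and $B=\mathrm{diag}(b_1,\dots,b_r)$. The vectors $t$, $t_\perp$, $u_\perp$, $h$, $e$, $f$ are independent, centered and normal. The first four have diagonal covariance matrices $\Sigma_t$, $\Sigma_{t_\perp}$, $\Sigma_{u_\perp}$, $\Sigma_h$, and the last two have covariance matrices $\sigma_e^2I_p$ and $\sigma_f^2I_q$. The diagonal entries $\sigma_{t_k}^2$ of $\Sigma_t$ are understood to be positive, since otherwise $b_k$ would drop out of the model. Any other variance may be zero. The symbol $\theta$ stands for the four loading matrices, $B$ and all these variances.

Write
\[
D=\Sigma_tB,\qquad \Sigma_u=B^2\Sigma_t+\Sigma_h,\qquad
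S_x=W_\perp\Sigma_{t_\perp}W_\perp^\top,\qquad
S_y=C_\perp\Sigma_{u_\perp}C_\perp^\top .
\]
The matrices $D$ and $\Sigma_u$ are diagonal, and $S_x$ and $S_y$ are the covariance matrices of the specific parts. By \eqref{eq:model} and independence, the covariance matrix $\Sigma_\theta$ of $(x,y)$ has blocks
\begin{equation}
\begin{split}
\Sigma_x &= W\Sigma_tW^\top+S_x+\sigma_e^2I_p, \qquad \Sigma_{xy}=WDC^\top,\\
\Sigma_y &= C\Sigma_uC^\top+S_y+\sigma_f^2I_q .
\end{split}
\label{eq:blocks}
\end{equation}

\subsection{Identifiability of the parameters}

The assumptions listed by \citet{PO2PLS} are the following.
\begin{itemize}
\item[(A1)] Each of $W$, $C$, $W_\perp$, $C_\perp$ has orthonormal columns.
\item[(A2)] Each of $[W\ W_\perp]$ and $[C\ C_\perp]$ has linearly independent columns, and $r+r_x<p$, $r+r_y<q$.
\item[(A3)] All $b_k$ are positive, and $\sigma_{t_1}^2b_1>\dots>\sigma_{t_r}^2b_r$.
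\end{itemize}
Assumption (A3) fixes the order of the joint components. The list contains no counterpart for the specific components, which can still be permuted and sometimes rotated (Section \ref{sec:examples}). The assertion about these components must therefore be read with the usual convention, which \citet{SIFA} state explicitly for SIFA.
\begin{itemize}
\item[(A4)] In each of $\Sigma_{t_\perp}$ and $\Sigma_{u_\perp}$, the diagonal entries are positive and strictly decreasing.
\end{itemize}
Call a diagonal matrix with diagonal entries $\pm1$ a \emph{sign matrix}.

\begin{theorem}
\label{th:main}
Fix $r$, $r_x$, $r_y$, and let $\theta_1$ and $\theta_2$ satisfy \textup{(A1)--(A3)}.
\begin{itemize}
\item[\textup{(i)}] $\Sigma_{\theta_1}=\Sigma_{\theta_2}$ holds if and only if $W_1=W_2\Delta$ and $C_1=C_2\Delta$ for one sign matrix $\Delta$, and $\theta_1$ and $\theta_2$ have the same $B$, $\Sigma_t$, $\Sigma_h$, $\sigma_e^2$, $\sigma_f^2$, $S_x$ and $S_y$.
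\item[\textup{(ii)}] If $\Sigma_{\theta_1}=\Sigma_{\theta_2}$ and both parameters satisfy \textup{(A4)}, then they also have the same $\Sigma_{t_\perp}$ and $\Sigma_{u_\perp}$, and $W_{\perp1}=W_{\perp2}\Delta_x$ and $C_{\perp1}=C_{\perp2}\Delta_y$ for sign matrices $\Delta_x$ and $\Delta_y$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) together contain every conclusion of Theorem 2.1 of \citet{PO2PLS}. The case $r_x=r_y=0$ includes the PPLS theorem of \citet{PPLS}, and the case $u=t$ is covered because $\Sigma_h=0$ is allowed. For the proof, see Appendix A.

\section{Examples: the role of the assumptions}
\label{sec:examples}

\subsection{Ordering of the specific components}

Under (A1)--(A3) alone, the specific loadings are not identified up to sign. Let $\varepsilon_i$ denote the standard basis vectors, and take $p=4$, $r=1$, $r_x=2$, $W=\varepsilon_1$ and $\Sigma_{t_\perp}=I_2$. The choices
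\[
W_\perp=[\varepsilon_2,\ \varepsilon_3]
\qquad\text{and}\qquad
W_\perp=2^{-1/2}[\varepsilon_2+\varepsilon_3,\ \varepsilon_2-\varepsilon_3]
\]
are both admissible and give the same $S_x$. With the other parameters held fixed, they give the same $\Sigma_\theta$. The general situation is as follows.

\begin{proposition}
\label{pr:sharp}
Let $\theta$ satisfy \textup{(A1)--(A3)}. In each case below there is a $\theta'$ satisfying \textup{(A1)--(A3)} such that $\Sigma_{\theta'}=\Sigma_\theta$, while $W_\perp'$ is not $W_\perp$ times a sign matrix.
\begin{itemize}
\item[\textup{(a)}] If $r_x\ge2$, such a $\theta'$ is obtained by relabeling the specific components.
\item[\textup{(b)}] If $\Sigma_{t_\perp}$ has a repeated or a zero diagonal entry, such a $\theta'$ is obtained by changing $W_\perp$ alone.
\end{itemize}
The corresponding statements hold for $C_\perp$.
\end{proposition}

This is proved in Appendix B. By (a), some rule for labeling the components is required. By (b), no ordering of the variances can restore the conclusion when there is a tie or a zero. Every other parameter satisfies (A4) after relabeling. Thus, apart from fixing the labels, (A4) excludes only parameters at which the conclusion is false.

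\subsection{Linear independence and dimension}

Neither half of (A2) can simply be deleted. Take $p=q=2$, $r=r_x=1$, $r_y=0$, $W=C=\varepsilon_1$ and $\sigma_f^2=1$, and list the remaining scalars as $(\sigma_t^2,b,\sigma_{t_\perp}^2,\sigma_h^2,\sigma_e^2)$. If $W_\perp=\varepsilon_2$, then $(1,2,1,1,2)$ and $(2,1,2,3,1)$ give the same $\Sigma_\theta$, and the only condition violated is $r+r_x<p$. If instead $p=3$ and $W_\perp=W$, then $(1,2,2,1,1)$ and $(2,1,1,3,1)$ give the same $\Sigma_\theta$, and the only condition violated is linear independence.

\section{Discussion}
\label{sec:disc}

The proof separates the joint, specific and noise variation by means of a single identity, equation \eqref{eq:squares}. The two halves of (A2) each ensure that one lower bound is attained. The specific subspaces of $\theta_1$ and $\theta_2$ never have to be compared, since their equality follows at the end by subtraction. The only matrices inverted are diagonal.

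The argument also recovers the parameters from $\Sigma_\theta$. It uses only \eqref{eq:blocks}, so it remains valid for non-normal variables with the same second moments. The recovery formulas do not involve the numbers of components, which are therefore identified too: $r$ is the rank of $\Sigma_{xy}$, and under (A4), $r_x$ and $r_y$ are the ranks of $S_x$ and $S_y$.

These are statements about the population covariance matrix. The EM algorithm and the global test of \citet{PO2PLS} are not treated here. In particular, the null hypothesis $B=0$ of that test lies outside (A3).

\appendix
\section*{APPENDIX A: Proof of Theorem \ref{th:main}}

One elementary fact is used.
\begin{itemize}
\item[$(*)$] If $V$ has orthonormal columns and $\Lambda$ is diagonal with positive, strictly decreasing diagonal entries $\lambda_k$, then $V\Lambda V^\top$ determines $\Lambda$, and it determines each column of $V$ up to sign.
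\end{itemize}
Indeed, $V\Lambda V^\top$ multiplies the $k$th column of $V$ by $\lambda_k$ and vanishes on the orthogonal complement of the columns. So $\lambda_k$ is its $k$th largest eigenvalue, and the $k$th column is a unit vector spanning the eigenspace.

\medskip
The `if' direction of (i) is immediate from \eqref{eq:blocks}, because $\Delta\Lambda\Delta=\Lambda$ for every diagonal $\Lambda$. From now on, suppose that $\Sigma_{\theta_1}=\Sigma_{\theta_2}$. Formulas without the index $1$ or $2$ hold for both parameters.

\paragraph{Step 1: joint loadings.}
By \eqref{eq:blocks} and (A1),
\[
\Sigma_{xy}\Sigma_{xy}^\top=WD^2W^\top, \qquad C=\Sigma_{xy}^\top WD^{-1},
\]
where the diagonal of $D$ is positive and strictly decreasing by (A3). The first equation and $(*)$ give $D_1=D_2$ and $W_1=W_2\Delta$ for a sign matrix $\Delta$. The second then gives $C_1=C_2\Delta$.

\paragraph{Step 2: noise and joint variances.}
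Let $w_1,\dots,w_r$ be the columns of $W$. For every column vector $a\in\RR^p$, \eqref{eq:blocks} gives
\begin{equation}
a^\top(\Sigma_x-\sigma_e^2I_p)\,a
=\sum_{j=1}^r\sigma_{t_j}^2(w_j^\top a)^2
+\bigl\|\Sigma_{t_\perp}^{1/2}W_\perp^\top a\bigr\|^2 .
\label{eq:squares}
\end{equation}
The right side is always at least $0$, and it is at least $\sigma_{t_k}^2$ when $w_k^\top a=1$. Since $r+r_x<p$, some unit vector is orthogonal to all columns of $[W\ W_\perp]$; it attains the first bound. Since $w_k$ is not in the span of the other columns of $[W\ W_\perp]$, some $a$ orthogonal to those columns has $w_k^\top a=1$; it attains the second. Hence
\begin{equation}
\sigma_e^2=\min_{\|a\|=1}a^\top\Sigma_x\,a,
\qquad
\sigma_{t_k}^2=\min_{w_k^\top a=1}a^\top(\Sigma_x-\sigma_e^2I_p)\,a .
\label{eq:minima}
\end{equation}
The first formula shows that $\theta_1$ and $\theta_2$ have the same $\sigma_e^2$. The second minimum does not depend on the sign of $w_k$ (replace $a$ by $-a$), so by Step 1 they have the same $\Sigma_t$. The block $\Sigma_y$ has the same form as $\Sigma_x$, with the diagonal matrix $\Sigma_u$ in place of $\Sigma_t$. Thus they also have the same $\sigma_f^2$ and $\Sigma_u$.

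\paragraph{Step 3: remaining parameters.}
By Steps 1 and 2, the right sides of
\begin{align*}
B&=\Sigma_t^{-1}D, & S_x&=\Sigma_x-\sigma_e^2I_p-W\Sigma_tW^\top,\\
\Sigma_h&=\Sigma_u-\Sigma_t^{-1}D^2, & S_y&=\Sigma_y-\sigma_f^2I_q-C\Sigma_uC^\top
\end{align*}
agree for $\theta_1$ and $\theta_2$. This proves (i). Under (A4), applying $(*)$ to $S_x=W_\perp\Sigma_{t_\perp}W_\perp^\top$ and to $S_y=C_\perp\Sigma_{u_\perp}C_\perp^\top$ proves (ii). \qed

\section*{APPENDIX B: Proof of Proposition \ref{pr:sharp}}

For (a), interchange two columns of $W_\perp$ together with their variances. For (b), if two columns $v$ and $v'$ of $W_\perp$ have equal variances, replace them by $(v+v')/\sqrt2$ and $(v-v')/\sqrt2$. If a column has variance zero, replace it by a unit vector orthogonal to all columns of $[W\ W_\perp]$, which exists because $r+r_x<p$.

Each operation preserves the orthonormality of the columns of $W_\perp$, the rank of $[W\ W_\perp]$ and the matrix $S_x$. Hence (A1)--(A3) still hold and $\Sigma_\theta$ is unchanged. In each case some column of $W_\perp$ has been replaced by a vector that is not a multiple of it. The same operations apply to $C_\perp$. \qed

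\end{document}
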